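# How many observations can feature selection save? Sharp minimax rates for causal effects given propensity, prognostic, and effect-modifying strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much easier is it to estimate an average treatment effect if we know which features determine the propensity score, the prognostic function, and the treatment effect? Suppose three known categorical features, with $J_\pi$, $J_\mu$ and $J_\tau$ levels and an arbitrary unknown joint distribution, play these three roles. Assume bounded outcomes and a fixed amount of overlap. A stratification that is valid throughout this model needs $\min(J_\pi,J_\mu J_\tau)$ strata. We show that the minimax mean squared error from $n$ observations is of order $\min\{1,\,1/n+M^2/n^2\}$, where

$$M=\min\left\{\frac{K^{2/3}J^{1/3}}{\log(eJ)},\ \sqrt{\frac{KJ}{\log(eJ)}}\right\},\qquad K=\min\{J_\pi,\max(J_\mu,J_\tau)\},\qquad J=\min(J_\pi,J_\tau).$$

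The upper and lower bounds match up to constants for all $n,J_\pi,J_\mu,J_\tau$. The known rates for unrestricted and for constant treatment effects are the endpoints $J=K$ and $J=1$. The exponent $2/3$, which applies when $K/J\le\log^3(eJ)$, comes from the polynomial structure behind quantum collision finding.

## 1. Introduction

Hahn and Herren (2022) study which function of a discrete covariate one should stratify on when estimating an average treatment effect. Their analysis is organized around the level sets of three functions: the propensity score $\pi$, the prognostic function $\mu$, and the treatment effect $\tau$. They show that a stratification is valid if either $\pi$ or the pair $(\mu,\tau)$ is constant within each stratum. They also propose a two-stage estimator that uses one feature for $\mu$ and another for $\tau$, and so estimates fewer stratum means. Their variance comparisons assume that every stratum contains both treated and untreated units.

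We ask how far this program can be taken. Suppose feature selection has succeeded, so that the analyst is handed one feature determining $\pi$, one determining $\mu$, and one determining $\tau$. How many observations does the best estimator need, whether or not it is a stratification estimator?

Two cases are understood. For a single covariate with $K$ levels and no further structure, Zeng, Balakrishnan, Han and Kennedy (2024) proved that order $K/\log K$ observations are necessary. Tan and Syrgkanis (2026) reported an estimator attaining this bound. When the treatment effect is constant, Zeng et al. obtained the much smaller order $\sqrt K$, with matching bounds for equally likely levels. We know of no sharp result between these extremes, where the effect varies but is simpler than the baseline.

We determine the minimax rate for every choice of the three numbers of levels, including the logarithmic factors. As an example, take $J$ effect levels, $J^2$ prognostic levels and $J^3$ propensity levels. A valid stratification needs $J^3$ strata, and the two-stage estimator estimates about $J^2$ means. The best estimator is consistent exactly when $n$ grows faster than $J^{3/2}/\sqrt{\log J}$.

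Section 2 sets up the model. Section 3 finds the coarsest valid stratification, states the minimax theorem, and constructs an estimator attaining the rate. Section 4 works through some consequences. Section 5 relates the result and its proof to earlier work. The upper and lower bounds are proved in the appendices.

## 2. Formal framework

### 2.1 Three features

We observe $n$ independent copies of $(X,Z,Y)$, with treatment $Z\in\{0,1\}$ and response $Y\in[-1,1]$. The covariate consists of three features,

$$X=(S_\pi,S_\mu,S_\tau)\in\mathcal X=[J_\pi]\times[J_\mu]\times[J_\tau],\qquad [k]=\{1,\dots,k\}.$$

On the support of $X$, write

$$\pi(x)=\mathbb P(Z=1\mid X=x),\qquad \mathbb E(Y\mid X=x,Z=z)=\mu(x)+\tau(x)z.$$

**Definition 1.** Fix $0<\epsilon<1/2$. The model $\mathcal P$ consists of all laws such that $\epsilon\le\pi\le1-\epsilon$, $\pi$ is a function of $S_\pi$, $\mu$ is a function of $S_\mu$, and $\tau$ is a function of $S_\tau$.

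The distribution of $X$ is unrestricted, so the features may be crossed, nested, or identical.

### 2.2 Estimand and risk

The estimand is $\bar\tau=\mathbb E\,\tau(X)$. It is the average treatment effect under consistency and conditional unconfoundedness given $X$. The minimax risk is

$$\mathcal R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P(\hat\tau-\bar\tau)^2,$$

where estimators may be randomized. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\epsilon$, and $c,C$ denote positive constants of the same kind.

## 3. Minimal stratification and optimal estimation

### 3.1 The coarsest valid stratification

Call a function $s$ on $\mathcal X$ *valid* if, for every law in $\mathcal P$,

$$\mathbb E\big[\mathbb E(Y\mid s(X),Z=1)-\mathbb E(Y\mid s(X),Z=0)\big]=\bar\tau .$$

The constant control functions of Hahn and Herren (2022, Section 4.4) turn out to be the only valid functions.

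**Lemma 1.** *A function $s$ is valid if and only if $S_\pi$ or $(S_\mu,S_\tau)$ is constant on each of its strata. The smallest number of strata of a valid function is $\min(J_\pi,J_\mu J_\tau)$.*

*Proof.* If $\pi$ or $(\mu,\tau)$ is constant on a stratum, the contrast there equals the stratum mean of $\tau$. This proves sufficiency.

For necessity, view $\mathcal X$ as a grid with rows indexed by $S_\pi$ and columns by $(S_\mu,S_\tau)$. A stratum contained in no row or column has two points that differ in both row and column. Give them mass $1/2$ each and propensities $\epsilon$ and $1-\epsilon$. If they differ in $S_\mu$, set $\tau=0$ and $\mu=0,1$ respectively. The contrast is then $1-2\epsilon\ne0$. Otherwise set $\mu=0$ and $\tau=0,1$. The contrast is then $1-\epsilon\neq1/2$.

Finally, a family of rows and columns covers the grid only if it contains every row or every column. ∎

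### 3.2 The minimax rate

Put

$$K=\min\{J_\pi,\max(J_\mu,J_\tau)\},\qquad J=\min(J_\pi,J_\tau),\qquad R=K/J,\qquad L=\log(eJ).$$

Note that $1\le J\le K$.

**Definition 2.** The *effective number of strata* is

$$M=J\min\left\{\frac{R^{2/3}}{L},\sqrt{\frac RL}\right\}=\begin{cases}K^{2/3}J^{1/3}/L,& K\le JL^3,\\[2pt] \sqrt{KJ/L},&K\ge JL^3.\end{cases}$$

**Theorem 1.** *For every $0<\epsilon<1/2$ and all positive integers $n,J_\pi,J_\mu,J_\tau$,*

$$\mathcal R_n\asymp\min\left\{1,\ \frac1n+\frac{M^2}{n^2}\right\}.$$

**Corollary 1.** *Let $\epsilon$ be fixed and let $J_\pi,J_\mu,J_\tau$ vary with $n$. A uniformly consistent estimator exists if and only if $M=o(n)$. Worst-case mean squared error $O(1/n)$ is attainable if and only if $M=O(\sqrt n)$.*

Appendix A proves the upper bound and Appendix B the lower bound. The following informal account explains the formula.

Picture $J$ groups, each made of $R$ strata that share a treatment effect. One treated–untreated pair from the same stratum gives an unbiased estimate of the effect for the entire group. Let $t$ be the expected number of observations in a group. The question is how small $t$ can be before the group is effectively invisible.

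Since we average over $J$ groups, we can tolerate a variance that is a small power of $J$ in each. This allows signed weights that extrapolate from rare events, and these weights do two things.

1. They let us act as if $d$ units had been drawn from the group, provided $t\gtrsim\min(d,d^2/L)$.
2. They let us act as if one partner had been drawn from any set of strata whose expected count is at least of order $1/L$.

The strata of $d$ units have expected count about $dt/R$, so the second step needs $t\gtrsim R/(dL)$. The best choice of $d$ gives the threshold

$$\min_{d\ge1}\left\{\min\Big(d,\frac{d^2}{L}\Big)+\frac{R}{dL}\right\}\asymp\frac MJ .$$

Groups below this threshold can hold a fraction of order $M/n$ of the population.

The lower bound shows that no other method does better. It hides the sign of a group's effect by randomizing both the group's mass and its number of active strata. The second randomization conceals what small samples from the group would reveal, and the first conceals what large samples would reveal.

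### 3.3 An estimator attaining the rate

Only two labels per unit are needed.

**Lemma 2.** *There are known functions $A\in[K]$ and $B\in[J]$ of $X$ with the following properties. We have $\epsilon\le\mathbb P(Z=1\mid A,B)\le1-\epsilon$. The contrast*

$$\mathbb E(Y\mid A=a,B=b,Z=1)-\mathbb E(Y\mid A=a,B=b,Z=0)=\tau_b$$

*does not depend on $a$, and $\bar\tau=\sum_b\mathbb P(B=b)\tau_b$. Moreover, one of the following holds, and it is known which:*

- *Prognostic case: $\mathbb E(Y\mid A=a,B=b,Z=0)=\mu_a$ does not depend on $b$.*
- *Propensity case: $\mathbb P(Z=1\mid A=a,B=b)=\pi_a$ does not depend on $b$.*

*Proof.* If $J_\pi\le J_\tau$, take $A=B=S_\pi$. Since $Z$ is independent of $X$ given $S_\pi$, the contrast is $\mathbb E(\tau(X)\mid S_\pi)$, and both cases hold. If $J_\tau<J_\pi\le J_\mu$, take $(A,B)=(S_\pi,S_\tau)$, which gives the propensity case by the same independence. Otherwise take $(A,B)=(S_\mu,S_\tau)$, which gives the prognostic case. ∎

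From now on, a *stratum* is a level of $A$ and a *group* is a level of $B$. Strata need not be nested in groups. The next lemma supplies the signed weights.

**Lemma 3.** *Let $\ell\ge1$ and $H=e^{19\ell}$. For each integer $d\ge1$ there is a function $h_d$ on the nonnegative integers such that $h_d(k)=1$ for $k<d$, $|h_d|\le H$, and*

$$0\le\mathbb E\,h_d(N)\le\min\left\{1,\frac{8\min(d,d^2/\ell)}{t}\right\}\qquad\text{when }N\sim\mathrm{Poisson}(t).$$

*In addition, $|h_1(k)|\le H2^{-k}$.*

*Proof.* If $d>\ell$, take $h_d(k)=\mathbf 1\{k<d\}$. Then $\mathbb P(N<d)\le d\,\mathbb E(N+1)^{-1}\le d/t$.

Suppose $d\le\ell$. Let $g(x)=\sin^2(\sqrt x)/x$, an entire function, and define

$$\phi(x)=\sum_{i=d+1}^{2d}\binom{2d}{i}\gamma^i(1-\gamma)^{2d-i},\qquad\gamma=g\Big(\frac{x}{4d^2}\Big).$$

Since $1-\gamma=O(x)$, we have $\phi(x)=1+O(x^d)$ near zero. For $x>0$, $\phi(x)$ is a binomial tail probability, so Markov's inequality gives $0\le\phi(x)\le\min(1,2\gamma)\le\min(1,8d^2/x)$.

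The Taylor coefficients of $\gamma$ and of $1-\gamma$ are bounded in absolute value by those of $\cosh(\sqrt x/d)$. Those of $\cosh(\sqrt x/d)^{2d}$ are bounded by those of $\cosh(2\sqrt x)$. Hence the coefficients of $\phi$ satisfy $|\phi_i|\le4^{d+i}/(2i)!$.

Define $h_d$ by

$$\sum_{k\ge0}h_d(k)\frac{t^k}{k!}=\phi(\ell t)\sum_{j<d}\frac{t^j}{j!}.$$

The right side is $e^t+O(t^d)$, so $h_d(k)=1$ for $k<d$. Also $\mathbb E h_d(N)=\phi(\ell t)\,\mathbb P(N<d)$, which gives the bound on the mean.

Finally, $h_d(k)=\sum_i\binom ki i!\,\phi_i\ell^i$, summed over $i\ge 0$ with $k-d<i\le k$. Using $\binom ki\le2^k$, $k\le d+i$ and $i!/(2i)!\le1/i!$, we get

$$2^k|h_d(k)|\le16^d\sum_{i\ge0}\frac{(16\ell)^i}{i!}\le H.\qquad∎$$

Set

$$\ell=1+\frac{\log J}{200},\qquad d=\Big\lceil\max\big\{R^{1/3},\sqrt{R/\ell}\big\}\Big\rceil,\qquad\omega_j=1-h_j .$$

Draw five independent Poisson variables with mean $\nu=n/10$. If their sum exceeds $n$, return zero. Otherwise take five disjoint samples of these sizes and proceed as follows.

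**Step 1: ordinary pairs.** Within each stratum, pair the $i$th unit of sample 1 with the $i$th unit of sample 2. Write their data as $(Z,Y)$ and $(Z',Y')$. The pair belongs to the group of its first unit.

- In the prognostic case, the pair is usable if $(Z,Z')=(1,0)$, and its score is $Y-Y'$.
- In the propensity case, the pair is usable if $Z\ne Z'$, and its score is $2(2Z-1)Y$.

Let $U_b$ be the number of usable pairs in group $b$, and let $\bar D_b$ be their mean score.

**Step 2: extrapolated pairs.** In the prognostic case, call the treated units of sample 3 eligible. In the propensity case, all its units are eligible. Let $n_b$ count the eligible units in group $b$. If $n_b<d$, set $T_b=0$.

Otherwise, let $\mathcal S_b$ be the set of strata occupied by the first $d$ of these units. For $a\in\mathcal S_b$, call the earliest one in stratum $a$ the *anchor*, with data $(Z,Y)$. Its *partners* are all units of sample 4 in stratum $a$. Define a count $V_{ab}$ and a score $D_{ab}$.

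- In the prognostic case, $V_{ab}$ is the number of untreated partners, and $D_{ab}$ is $Y$ minus their mean response.
- In the propensity case, pool the anchor with its partners. Let $G_1$ and $G_0$ count the treated and untreated units in the pool, and let $G=G_0+G_1$. Using fresh randomness, set $V_{ab}=G_0$ with probability $G_1/G$, and $V_{ab}=G_1$ otherwise. Set $D_{ab}=(2Z-1)YG/G_Z$.

Scores are used only when $V_{ab}>0$. Let $a^*$ be the smallest $a\in\mathcal S_b$ with $V_{ab}>0$, and put

$$T_b=\omega_d(n_b)\ \omega_1\Big(\sum_{a\in\mathcal S_b}V_{ab}\Big)\,D_{a^*b}.$$

If there is no such $a$, put $T_b=0$.

**Step 3: averaging.** Let $\hat\tau_b=\bar D_b$ if $U_b>0$, and $\hat\tau_b=T_b$ otherwise. Let $C_b$ count the units of sample 5 in group $b$. Return

$$\hat\tau=\frac1\nu\sum_bC_b\hat\tau_b,$$

truncated to $[-2,2]$. The estimator does not use $\epsilon$.

## 4. Vignettes

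### 4.1 Stratify, use two stages, or extrapolate?

Suppose $J_\pi\ge J_\mu J_\tau$ and $J_\mu\ge J_\tau\log^3(eJ_\tau)$. By Lemma 1, a valid stratification has at least $J_\mu J_\tau$ strata. The two-stage estimator of Hahn and Herren (2022, Section 4.11) estimates $J_\mu$ untreated means and then $J_\tau$ treated means of residuals, so it replaces a product by a sum. Theorem 1 shows that the limit is a geometric mean:

$$M=\sqrt{\frac{J_\mu J_\tau}{\log(eJ_\tau)}}.$$

When $J_\mu$ is much larger than $J_\tau$, consistent estimation is therefore possible even if most prognostic strata are never observed.

### 4.2 Is it better to know the propensity strata or the prognostic strata?

If $J_\tau\le\min(J_\pi,J_\mu)$, then $K=\min(J_\pi,J_\mu)$ and $J=J_\tau$. The two features enter symmetrically, and only the one with fewer levels affects the rate. Hahn and Herren favor prognostic strata on grounds of variance. Theorem 1 shows that any such advantage is limited to a constant factor in minimax risk.

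### 4.3 What is a little homogeneity worth?

Take one covariate with $K$ levels, divided into $J$ known groups of $R$ levels that share a treatment effect. This is a submodel of $\mathcal P$ with $J_\pi=J_\mu=K$ and $J_\tau=J$. The priors in Appendix B lie in this submodel, so it has the same rate.

| Group size | Effective number of strata |
|---|---|
| $R=1$ | $K/\log(eK)$ |
| $1\le R\le L^3$ | $K/(R^{1/3}L)$ |
| $R\ge L^3$ | $K/\sqrt{RL}$ |
| $R=K$ | $\sqrt K$ |

A birthday calculation suggests that tying $R$ effects together should save a factor $\sqrt R$. Until $R$ reaches $L^3$, the saving over the unrestricted problem is only of order $R^{1/3}$.

### 4.4 Why the features must determine $\mu$ and $\tau$

Hahn and Herren state their two-stage estimator under weaker conditions than ours. They assume that $\mu(X)$ is independent of $Z$ given $s_1(X)$, and that $\tau(X)$ is independent of $Z$ given $s_2(X)$. These conditions do not make the estimator consistent, as a version of their own pseudo-collider example shows.

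Let $X_1,X_2$ be independent fair bits, with $\pi=1/4+X_1/2$, $\mu=X_2$ and $\tau=0$. Take $s_1$ constant and $s_2=\min(X_1,X_2)$. Both conditions hold. However, the two-stage estimator converges to

$$\mathbb E\big[\mathbb E(Y\mid Z=1,s_2)\big]-\mathbb E(Y\mid Z=0)=\frac14\cdot1+\frac34\cdot\frac15-\frac12=-\frac1{10}.$$

Under Definition 1 this cannot happen, because subtracting $\mu(S_\mu)$ removes the baseline exactly.

## 5. Discussion

### 5.1 Earlier results revisited

*Discrete covariates.* For $J=K$, Theorem 1 recovers the rate of Zeng et al. (2024) and Tan and Syrgkanis (2026). They write $\log n$ where we have $\log(eK)$, and the two forms agree up to constants in the range $K\lesssim n\log n$ that they treat. For $J=1$, it recovers the constant-effect rate $1/n+K/n^2$ of Zeng et al. The new content is the range between these endpoints, the change of exponent at $K\asymp J\log^3J$, and the treatment of the three features together.

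*Simple effects with complicated baselines.* Kennedy, Balakrishnan, Robins and Wasserman (2024) study the analogous structure for conditional effects under smoothness assumptions. Random signs that make a lone observation uninformative go back to Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), and Zeng et al. use them for constant effects. We use them too.

*Extrapolation.* The weight $\omega_1$ is a smoothed estimator in the tradition of Good and Toulmin (1956) and Orlitsky, Suresh and Wu (2016). The duality between moment matching and polynomial approximation is used as in Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). Lemma 6 rests on the fact that a bounded polynomial with a high-order zero stays small near that zero (Lorentz, 1977).

*The cube root.* Step 2 imitates the quantum collision algorithm of Brassard, Høyer and Tapp (1998), which stores $R^{1/3}$ items and then searches for a match to one of them. The corresponding quantum lower bound is due to Aaronson and Shi (2004). Lemma 5 is a version of the interpolation argument of Zhandry (2012). Aaronson, Kothari, Kretschmer and Thaler (2020) also build a lower bound by combining that argument with a second dual polynomial. Our problem and estimator are classical, and only the polynomial arguments are shared.

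### 5.2 Scope

The theorem concerns the worst case over the joint distribution of the features, and particular distributions can be easier. The features are given rather than learned. We have not tracked the dependence on $\epsilon$. The constants in our estimator are large, so it should be read as a proof of attainability and not as a practical recommendation.

## Appendix A. Proof of the upper bound in Theorem 1

The five Poisson sizes sum to more than $n$ with probability at most $e^{-cn}$. Truncation cannot increase the error, and it bounds the loss by $16$. It therefore suffices to show that, for five independent Poisson samples and without truncation,

$$\nu^2\,\mathbb E(\hat\tau-\bar\tau)^2\lesssim\nu+M^2.$$

Discard strata and groups of probability zero, and define

$$w_{ab}=\nu\,\mathbb P(A=a,B=b),\qquad\alpha_a=\sum_bw_{ab},\qquad\beta_b=\sum_aw_{ab},$$

$$k_b=\sum_a\frac{w_{ab}}{\alpha_a},\qquad m_b=\sum_aw_{ab}\min(1,\alpha_a).$$

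Then $\sum_b\beta_b=\nu$ and $\sum_bk_b\le K$. By Cauchy–Schwarz,

$$\beta_b^2\le m_b\sum_aw_{ab}\max(1,1/\alpha_a)\le m_b(\beta_b+k_b).$$

Considering $m_b\ge\beta_b/2$ and $m_b<\beta_b/2$ separately gives $\beta_b^2\le4m_b^2+2m_bk_b$. Since $J\le K$, it follows that, for any fixed $c>0$,

$$\sum_b\frac{\beta_b^2}{m_b}\le\nu+K,\qquad\sum_b(1+\beta_b^2)(1+m_b)e^{-cm_b}\lesssim K.\tag{1}$$

### A.1 Ordinary pairs

Condition on the number of pairs in each stratum, their groups, and which pairs are usable. The usable scores are then independent and bounded by $2$, and a score in group $b$ has mean $\tau_b$. In the prognostic case this is immediate. In the propensity case it holds because $Z$ is a fair coin given $Z\ne Z'$.

The number of pairs in stratum $a$ is the minimum of two independent $\mathrm{Poisson}(\alpha_a)$ variables. Split each into $q=\lceil\alpha_a\rceil$ independent parts of equal mean. The minimum is at least the number of indices at which both parts are nonzero. That number is binomial with mean

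$$q(1-e^{-\alpha_a/q})^2\ge\frac{\alpha_a^2}{4q}\ge\frac{\alpha_a\min(1,\alpha_a)}8.$$

Each pair is independently usable and in group $b$ with probability at least $\epsilon^2w_{ab}/\alpha_a$. Hence

$$\mathbb E\,y^{U_b}\le\exp\{-\epsilon^2(1-y)m_b/8\},\qquad0\le y\le1.$$

Setting $y=0$, and then integrating over $y$, gives

$$\mathbb P(U_b=0)\le e^{-cm_b},\qquad\mathbb E\frac1{U_b+1}\lesssim\frac1{m_b}.\tag{2}$$

By (1) and (2),

$$\mathbb E\Big(\sum_b\beta_b\mathbf 1\{U_b>0\}(\bar D_b-\tau_b)\Big)^2\lesssim\nu+K.\tag{3}$$

### A.2 Bias of the extrapolated pairs

Fix $b$. The count $n_b$ is Poisson with mean at least $\epsilon\beta_b$. The eligible units of group $b$ can be realized as the first $n_b$ terms of an i.i.d. sequence independent of $n_b$. Each term lies in stratum $a$ with probability $p_a\le w_{ab}/(\epsilon\beta_b)$.

Condition on $n_b\ge d$ and on the strata of the first $d$ terms. The pairs $(V_{ab},D_{ab})$, $a\in\mathcal S_b$, are then independent. We claim that:

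- $V_{ab}$ is distributed as a mixture of Poisson laws with means at least $\epsilon\alpha_a$;
- $\mathbb E(D_{ab}\mid V_{ab})=\tau_b$ when $V_{ab}>0$.

Both statements are immediate in the prognostic case.

In the propensity case, the treatments in the pool are i.i.d. Bernoulli$(\pi_a)$ given its size. So, given $(G_0,G_1)$, the anchor is treated with probability $G_1/G$. It follows that $V_{ab}$ has the same law as $G_{1-Z}$. Given $Z$, the latter is Poisson with mean $\alpha_a\pi_a$ or $\alpha_a(1-\pi_a)$, which proves the first statement. Next, $V_{ab}>0$ exactly when $G_0,G_1>0$, and the randomization defining $V_{ab}$ is independent of the anchor given $(G_0,G_1)$. The weight $G/G_Z$ therefore cancels the conditional treatment probability, which proves the second.

Since $\omega_d$ vanishes below $d$ and $\omega_1(0)=0$, we obtain

$$\mathbb ET_b=\tau_b\,\big\{1-\mathbb Eh_d(n_b)\big\}\Big\{1-\mathbb E h_1\Big(\sum_{a\in\mathcal S_b}V_{ab}\Big)\Big\}.$$

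By Lemma 3, both expectations on the right lie in $[0,1]$. The first is $\lesssim\min(d,d^2/\ell)/\beta_b$. The second is $\lesssim\ell^{-1}\mathbb E(1/W)$, where $W=\sum_{a\in\mathcal S_b}\alpha_a$.

Let $x_a$ be the fraction of the $d$ terms lying in stratum $a$. Cauchy–Schwarz gives $1/W\le\sum_ax_a^2/\alpha_a$. Since $\mathbb Ex_a^2\le p_a/d+p_a^2$,

$$\mathbb E\frac1W\le\sum_a\frac{p_a}{\alpha_a}\Big(\frac1d+p_a\Big)\le\frac{k_b/d+1}{\epsilon\beta_b}.$$

Summing over $b$, and using $\ell\asymp L$ and the choice of $d$,

$$\sum_b\beta_b\,|\mathbb ET_b-\tau_b|\lesssim J\min\Big(d,\frac{d^2}\ell\Big)+\frac K{d\ell}\lesssim M.\tag{4}$$

### A.3 Variance of the extrapolated pairs

Different groups may share partners, so the $T_b$ are dependent.

**Lemma 4.** *We have $\mathbb ET_b^2\lesssim H^4$. For all constants $c_b\ge0$,*

$$\mathbb V\Big(\sum_bc_bT_b\Big)\lesssim H^4\sum_bc_b^2(1+m_b).$$

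*Proof.* Let $\mathcal F$ denote sample 3. Let $O=(O_a)$ denote sample 4, split by stratum. For an anchor in stratum $a$, define a bounded reference score by $D^\circ_{ab}=Y-\mu_a$ in the prognostic case. In the propensity case define $D^\circ_{ab}=ZY/\pi_a-(1-Z)Y/(1-\pi_a)$. Conditionally on $\mathcal F$,

$$\mathbb P(V_{ab}>0)\le\alpha_a,\qquad\mathbb E\,4^{-V_{ab}}\lesssim e^{-c\alpha_a},\qquad\mathbb E(D_{ab}^2\mid V_{ab}>0)\lesssim1,\tag{5}$$

$$\mathbb E\big[(D_{ab}-D_{ab}^\circ)^2\mathbf 1\{V_{ab}>0\}\big]\lesssim1/\alpha_a\qquad\text{if }\alpha_a>1.\tag{6}$$

To check these, recall that $\mathbb E(N+1)^{-k}\le C_k(1+t)^{-k}$ for $N\sim\mathrm{Poisson}(t)$. In the prognostic case, $V_{ab}$ is Poisson with mean in $[\epsilon\alpha_a,\alpha_a]$, and $D_{ab}-D_{ab}^\circ$ is a centered mean of $V_{ab}$ bounded variables. This gives (5) and (6).

In the propensity case, let $N$ and $N'$ count the partners with the anchor's treatment and with the opposite treatment. They are independent Poisson variables with means $t,t'\in[\epsilon\alpha_a,\alpha_a]$. We have $V_{ab}>0$ exactly when $N'>0$, and $V_{ab}\ge\min(N,N')$. Also $|D_{ab}|\le1+N'/(N+1)$ and $\mathbb E(N'^2\mid N'>0)\lesssim1+t'^2$. These facts give (5). For (6), note that

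$$|D_{ab}-D_{ab}^\circ|\le\left|\frac{N'}{N+1}-\frac{t'}t\right|=\frac{|(N'-t')-(t'/t)(N+1-t)|}{N+1}.$$

The numerator has fourth moment $\lesssim\alpha_a^2$ and $\mathbb E(N+1)^{-4}\lesssim\alpha_a^{-4}$, so Cauchy–Schwarz gives (6).

For fixed $b$, the pairs $(V_{ab},D_{ab})$ are independent over $a$ given $\mathcal F$. By (5), the selected score $D_{a^*b}$ has bounded second moment given $\mathcal F$ and the set of positive counts. Both weights are at most $2H$ in absolute value, so $\mathbb ET_b^2\lesssim H^4$. Given $O$, the $T_b$ are independent. Hence

$$\mathbb E\,\mathbb V\Big(\sum_bc_bT_b\ \Big|\ O\Big)\lesssim H^4\sum_bc_b^2.$$

It remains to bound the variance of $\Phi=\sum_bc_b\,\mathbb E(T_b\mid O)$. Define $T_b^{(a)}$ as $T_b$ with one replacement: $(V_{ab},D_{ab})$ becomes $(0,0)$ if $\alpha_a\le1$, and $(\infty,D_{ab}^\circ)$ if $\alpha_a>1$. Here $\omega_1(\infty)=1$. Then $T_b^{(a)}$ does not depend on $O_a$.

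The difference $\Delta=T_b-T_b^{(a)}$ vanishes outside the event $E=\{n_b\ge d,\ a\in\mathcal S_b\}$. This event is determined by $\mathcal F$ and has probability at most $w_{ab}$. On $E$ we claim that

$$\mathbb E(\Delta^2\mid\mathcal F)\lesssim H^4\min(\alpha_a,1/\alpha_a).\tag{7}$$

Given $\mathcal F$ and whether $V_{ab}>0$, both $T_b$ and $T_b^{(a)}$ have second moment $\lesssim H^4$. If $\alpha_a\le1$, they differ only when $V_{ab}>0$, so (7) follows from (5).

If $\alpha_a>1$, the event $V_{ab}=0$ contributes $\lesssim H^4e^{-c\alpha_a}$. When $V_{ab}>0$, both versions select the same anchor. Let $D^*$ be the score selected in $T_b^{(a)}$. Given $\mathcal F$, it is independent of $V_{ab}$ and has bounded second moment. By Lemma 3,

$$|\Delta|\le2H\big(2H|D_{ab}-D_{ab}^\circ|+H2^{-V_{ab}}|D^*|\big).$$

So (7) follows from (5) and (6).

Since $E$ is independent of $O$, conditional Cauchy–Schwarz and (7) give

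$$\mathbb E\big[\mathbb E(\Delta\mid O)^2\big]\le\mathbb P(E)\,\mathbb E\Delta^2\lesssim H^4w_{ab}^2\min(\alpha_a,1/\alpha_a).$$

The Efron–Stein inequality states that $\mathbb V\Phi\le\sum_a\mathbb E(\Phi-\Phi^{(a)})^2$ whenever the $O_a$ are independent and each $\Phi^{(a)}$ is a function of $O$ not depending on $O_a$. Take $\Phi^{(a)}=\sum_bc_b\,\mathbb E(T_b^{(a)}\mid O)$. By the triangle inequality in $L^2$ and then Cauchy–Schwarz,

$$\mathbb V\Phi\lesssim H^4\sum_a\min(\alpha_a,1/\alpha_a)\Big(\sum_bc_bw_{ab}\Big)^2\le H^4\sum_a\min(\alpha_a^2,1)\sum_bc_b^2w_{ab}\le H^4\sum_bc_b^2m_b.\qquad∎$$

### A.4 Combining the bounds

Let $c_b=\beta_b\mathbf 1\{U_b=0\}$. These variables are independent of the $T_b$. We have

$$\begin{aligned}\nu(\hat\tau-\bar\tau)={}&\sum_b(C_b-\beta_b)\hat\tau_b+\sum_b\beta_b\mathbf 1\{U_b>0\}(\bar D_b-\tau_b)\\&+\sum_bc_b(T_b-\mathbb ET_b)+\sum_bc_b(\mathbb ET_b-\tau_b).\end{aligned}$$

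We bound the second moments of the four sums in turn.

1. The first is $\sum_b\beta_b\,\mathbb E\hat\tau_b^2\lesssim\nu+H^4\sum_b\beta_be^{-cm_b}\lesssim\nu+H^4K$, by Lemma 4, (2) and (1).
2. The second is $\lesssim\nu+K$, by (3).
3. The third is $\lesssim H^4\sum_b\beta_b^2(1+m_b)e^{-cm_b}\lesssim H^4K$, by Lemma 4, (2) and (1).
4. The fourth is $\lesssim M^2$, by (4).

Finally, $H^4=e^{76\ell}\lesssim\sqrt J$, so $H^4K\lesssim KJ/L^2\le M^2$. This proves the upper bound. ∎

## Appendix B. Proof of the lower bound in Theorem 1

### B.1 Reduction to two priors

We use priors, labeled $+$ and $-$, on Poisson intensity measures. Each intensity has total mass at least $20n$, and its normalization is a law in $\mathcal P$. Suppose that:

1. the two mixture laws of the Poisson sample are within total variation $1/9$;
2. under prior $\pm$, the normalized law has $\pm\bar\tau\ge\delta$ with probability at least $8/9$.

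Then $\mathcal R_n\ge\delta^2/4$. Indeed, by Chebyshev's inequality the Poisson sample has fewer than $n$ points with probability at most $1/18$. Otherwise its first $n$ points, in random order, form an i.i.d. sample from the normalized law. So the two mixtures of $n$-samples are within total variation $2/9$. The probabilities that an estimator has the wrong sign sum to at least $7/9$. By condition 2, the probabilities of an error of size at least $\delta$ sum to at least $5/9$, which proves the claim.

The bound $\mathcal R_n\gtrsim1/n$ is the usual two-point bound. Use one stratum with $\pi=1/2$, untreated response $0$, and treated response in $\{-1,1\}$ with mean $\pm c/\sqrt n$. It remains to prove

$$\mathcal R_n\gtrsim\min(1,M^2/n^2).\tag{8}$$

Let $u=(1-2\epsilon)/4$ and $0<v\le1/4$. For signs $\xi,\eta$, consider the following law for $(Z,Y)\in\{0,1\}\times\{-1,1\}$ within a stratum:

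$$q_{\xi,\eta}(z,y)=\tfrac14\big[1+\xi\{u(2z-1)-\eta vy\}\big].\tag{9}$$

Its propensity is $(1+\xi u)/2\in[\epsilon,1-\epsilon]$. Its conditional mean is $-\xi\eta v/\{1+\xi u(2z-1)\}$. Its treatment effect is therefore $\eta\theta$, where $\theta=2uv/(1-u^2)$, whatever the value of $\xi$. If $\xi$ is a fair sign, a single observation from (9) is uniform and says nothing about $\eta$.

Each stratum will have its own fair sign $\xi$, and strata in the same group will share $\eta$. We embed this in $\mathcal P$ in one of two ways. Recall that $K\le J_\pi$ and $J\le J_\tau$.

**Case I: $J_\mu\ge K$.** Give stratum $a$ of group $b$ the covariate value $(a,a,b)$.

**Case II: $J_\mu<K$.** Then $J_\tau\ge K$, so $J=K$, and we use one stratum per group. Give it the covariate value $(b,1,b)$ and replace every untreated response by zero. This makes $\mu=0$ and cannot increase total variation. The effect becomes $-\xi\eta v/(1+\xi u)$, whose mean over $\xi$ is $\eta\theta/2$.

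In both cases, the effect of a group is bounded by $1$ and has mean $\eta\theta'$ over the signs $\xi$, where $\theta'\in\{\theta,\theta/2\}$.

### B.2 A bounded number of groups

Let $J_0=J_0(\epsilon)$ be a constant to be chosen below, and suppose $J<J_0$. Then $M^2\lesssim K$. If $K\le n$, or if we are in Case II, (8) follows from the bound $1/n$.

Otherwise, give all $K$ strata intensity $t=20n/K\le20$, and set $\eta=\pm1$ throughout under prior $\pm$. Consider a stratum with $N$ observations. After averaging over $\xi$, let $f_\pm$ be their density with respect to the uniform law. From (9),

$$f_\pm\ge2^{-N},\qquad|f_+-f_-|\le2vN(3/2)^N,\qquad f_+=f_-\ \text{ if }N\le1.$$

The $\chi^2$ divergence for one stratum is therefore at most

$$\sum_{N\ge2}e^{-t}\frac{t^N}{N!}\,4v^2N^2(9/2)^N\lesssim v^2t^2.$$

The strata are independent, so the total Kullback–Leibler divergence is $\lesssim v^2n^2/K$. Take $v=c\min(1,\sqrt K/n)$ with $c$ small. Pinsker's inequality gives condition 1, and condition 2 holds with $\delta=\theta\asymp v$. This proves (8) for $J<J_0$.

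### B.3 Randomizing the number of active strata

From now on let $J\ge J_0$ and $v=1/4$. Replace $R$ by $\lfloor K/J\rfloor$, which changes $M$ by at most a constant factor. The letter $d$ now denotes an interpolation degree.

**Lemma 5.** *Let $d\ge0$ and $R\ge1$ be integers with $R\ge24d^3$. There are distinct integers $r_0,\dots,r_d\in[R]$ and real weights $\gamma_0,\dots,\gamma_d$ such that*

$$\sum_j\gamma_jP(1/r_j)=P(0)\quad\text{for every polynomial }P\text{ of degree at most }d,$$

*and $\Gamma=\sum_j|\gamma_j|\le8$. If $d\ge1$, then $1/r_j\le4d^2/R$ for all $j$.*

*Proof.* Take $r_0=R$. For $1\le j\le d$, take $r_j=\lceil\rho_j\rceil$, where $\rho_j=R/(4j^2)$. The Lagrange weights are $\gamma_j=\prod_{i\ne j}r_j/(r_j-r_i)$, and they sum to one.

Fix $j\ge1$ and put $\kappa=d/\rho_j\le j^2/(6d^2)$. For $1\le i\le d$ with $i\ne j$,

$$|\rho_j-\rho_i|=\rho_j\frac{|i^2-j^2|}{i^2}\ge\frac{\rho_j}d=\frac1\kappa.$$

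Hence $|r_j-r_i|\ge(1-\kappa)|\rho_j-\rho_i|>0$ and $r_j\le(1+\kappa)\rho_j$. Rounding thus inflates each factor with $i\ge1$ by at most $e^{3\kappa}$, and their product by at most $e^{j^2/(2d)}$. Before rounding, this product has absolute value

$$\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}=2\prod_{i=1}^j\Big(1-\frac j{d+i}\Big)\le2e^{-j^2/(2d)}.$$

Since $r_j\le R/(2j^2)$, the factor with $i=0$ has absolute value at most $1/j^2$. So $|\gamma_j|\le2/j^2$ for $j\ge1$, and $\Gamma\le1+4\sum_{j\ge1}j^{-2}<8$. ∎

Suppose $N$ units fall independently and uniformly into $r$ strata. They induce a partition $\Pi$ of $[N]$, which records which units share a stratum. A given partition with $k$ blocks has probability $p_\Pi(1/r)$, where

$$p_\Pi(z)=z^{N-k}\prod_{i=1}^{k-1}(1-iz).$$

Call $\Pi$ nontrivial if some block has at least two elements. In that case $p_\Pi(0)=0$. Define

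$$\Delta_N=\frac1\Gamma\sum_{\Pi\text{ nontrivial}}\Big|\sum_j\gamma_j\,p_\Pi(1/r_j)\Big|.$$

We will use three bounds:

$$\Delta_N\le1;\qquad\Delta_N=0\ \text{ if }N\le d+1;\qquad\Delta_N\le2^{-d}\ \text{ if }d\ge1\text{ and }N^2\le\frac R{24d}.\tag{10}$$

The first holds because the $p_\Pi(1/r_j)$ are probabilities. The second follows from Lemma 5, since $p_\Pi$ has degree at most $N-1$.

For the third, replace each factor $1-iz$ by $1+iz$, which replaces the coefficients of $p_\Pi$ by their absolute values. Adding a unit to a partition with $k$ blocks multiplies this polynomial by $z$ in $k$ ways and by $1+kz$ in one way. The sum over all partitions is therefore bounded, coefficient by coefficient, by $\prod_{i<N}(1+2iz)$, and hence by $e^{N^2z}$. The weights $\gamma_j$ annihilate $z,\dots,z^d$, and $N^2/r_j\le d/6$. Thus

$$\Delta_N\le\sum_{k>d}\frac{(d/6)^k}{k!}\le\sum_{k>d}(e/6)^k\le2^{-d}.$$

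### B.4 Randomizing the mass of a group

For a signed measure $\sigma$ on $[t_0,\infty)$ with $t_0>0$, write

$$g_N=\int\frac{t_0}t\,e^{-t}\frac{t^N}{N!}\,\sigma(dt).$$

**Lemma 6.** *Let $1\le p\le m$ be integers and let $t_0=e^{-18}p^2/(20m)$. There is a signed measure $\sigma$ on $[t_0,m/20]$, with $|\sigma|$ of total mass one, such that*

$$\int d\sigma\ge\frac12,\qquad\sum_{N\ge p+1}|g_N|\le2^{-m}.$$

*Proof.* We first show that no $P$ in the span of $t^p,\dots,t^m$ satisfies $|1-P|\le1/2$ on $[t_0,m/20]$. Suppose one does.

Bernstein's inequality states that a polynomial of degree at most $m$, bounded by $1$ on $[-1,1]$, is bounded at any complex $y$ by $|y+\sqrt{y^2-1}|^m$. Here the branch of modulus at least one is taken. Map $[t_0,m/20]$ affinely onto $[-1,1]$, sending $t_0$ to $1$. The disc $|t|\le p^2/(20m)$ is sent into $|y-1|\le6p^2/m^2$. There,

$$|y+\sqrt{y^2-1}|\le1+2|y-1|+\sqrt{2|y-1|}\le e^{16p/m}.$$

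So $|P|\le\frac32e^{16p}$ on the disc. The maximum principle, applied to $P(t)/t^p$, gives $|P(t_0)|\le\frac32e^{-2p}<\frac12$. This is a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ of norm one with $\int d\sigma\ge1/2$ and $\int t^k\,d\sigma=0$ for $p\le k\le m$. For $N\ge p+1$, expand $e^{-t}$ in the definition of $g_N$. Every power of $t$ that appears is at least $p$, so only powers above $m$ contribute. Since $t_0\le t\le m/20$,

$$\sum_{N\ge p+1}|g_N|\le\sum_{k\ge m+2}\frac{(2\cdot m/20)^k}{k!}\le\sum_{k\ge m+2}(e/10)^k\le2^{-m}.\qquad∎$$

Let $m=\lceil4\log J\rceil$, so that $m\asymp L$. We choose $d$, $t_0$ and $\sigma$ according to the size of $R$.

*If $R<24m^3$,* take $d=\lfloor(R/24)^{1/3}\rfloor$ and apply Lemma 6 with $p=d+1\le m$. Then $t_0\gtrsim R^{2/3}/L$. By (10) and Lemma 6, $\sum_N|g_N|\Delta_N\le2^{-m}$.

*If $R\ge24m^3$,* take $d=m$ and put $N_0=\sqrt{R/(24m)}\ge m$. Let $\sigma$ be the point mass at $t_0=N_0/6\gtrsim\sqrt{R/L}$. The $g_N$ are now Poisson probabilities, and $\sum_{N>N_0}g_N\le(e/6)^{N_0}\le2^{-m}$. By (10), $\sum_N|g_N|\Delta_N\le2^{1-m}$.

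In both regimes, $\int d\sigma\ge1/2$, and

$$Jt_0\gtrsim M,\qquad\sum_N|g_N|\Delta_N\le2^{1-m},\qquad\operatorname{supp}\sigma\subset[t_0,Cm^2t_0].\tag{11}$$

### B.5 The priors and their separation

Use $J-1$ groups of $R$ strata each. Add one stratum in the last group, with intensity $20n$, propensity $1/2$ and response zero. This uses at most $K$ strata.

Under prior $\pm$, generate the first $J-1$ groups independently as follows.

1. Draw a mass $t$ from the subprobability measure $(t_0/t)|\sigma|(dt)$. With the remaining probability, set $t=0$ and leave the group empty.
2. Independently, draw $j$ with probability $|\gamma_j|/\Gamma$.
3. Choose $r_j$ of the $R$ strata uniformly at random, and give each intensity $t/r_j$.
4. Set $\eta=\pm\operatorname{sgn}\sigma(t)\operatorname{sgn}\gamma_j$, where $\operatorname{sgn}\sigma=d\sigma/d|\sigma|$. Use the law (9) in each chosen stratum, with independent fair signs $\xi$.

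*The mixtures are close.* List the $N$ observations of one group in random order, and let $\Pi$ be their partition. Given $(N,\Pi,t,j,\eta)$, the blocks occupy uniformly random distinct strata among the $R$. The conditional law of the data therefore depends only on $\Pi$ and $\eta$. Call it $Q_{\Pi,\eta}$.

If $\Pi$ is trivial, every observation has its own sign $\xi$, so $Q_{\Pi,+}=Q_{\Pi,-}$. The difference between the two mixture laws for one group is thus

$$\sum_Ng_N\sum_{\Pi\text{ nontrivial}}\frac1\Gamma\Big(\sum_j\gamma_j\,p_\Pi(1/r_j)\Big)(Q_{\Pi,+}-Q_{\Pi,-}).$$

Their total variation distance is at most $\sum_N|g_N|\Delta_N\le2^{1-m}$. For the whole sample it is at most $J2^{1-m}\le2/J$. This gives condition 1 when $J_0\ge18$.

*The estimands are separated.* Let $t_b$ and $\tau_b$ be the mass and effect of group $b$. Using $\sum_j\gamma_j=1$, $\Gamma\le8$ and (11),

$$\mathbb Et_b=t_0,\qquad\pm\,\mathbb E(t_b\tau_b)=\frac{\theta't_0}\Gamma\int d\sigma\ge\frac{\theta't_0}{16},\qquad\mathbb Et_b^2\lesssim m^2t_0^2.$$

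By Chebyshev's inequality, with probability at least $1-Cm^2/J$,

$$\sum_{b<J}t_b\le2Jt_0,\qquad\pm\sum_{b<J}t_b\tau_b\ge\frac{\theta'(J-1)t_0}{32}.$$

Choose $J_0\ge18$ so that this probability is at least $8/9$ for all $J\ge J_0$. On this event,

$$\pm\bar\tau=\frac{\pm\sum_{b<J}t_b\tau_b}{20n+\sum_{b<J}t_b}\gtrsim\min\Big(1,\frac{Jt_0}n\Big)\gtrsim\min\Big(1,\frac Mn\Big).$$

This gives condition 2 with $\delta\asymp\min(1,M/n)$, and so proves (8). Together with the bound $1/n$ and Appendix A, this completes the proof of Theorem 1. ∎
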